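# How Much Can It Help: Limits on the 5G Operator's Gain from Crowdsourced WiFi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Duan showed that a congested 5G operator never loses when an independent crowdsourced WiFi network enters as an add-on service. We determine how far this result can be improved in their pricing game. Let $\alpha$ be the WiFi coverage under full adoption. If congestion sensitivity has a non-increasing density, entry multiplies the 5G profit by a factor in $[1,G(\alpha)]$ at every pure equilibrium, where $G$ is explicit. The uniform distribution attains $G(\alpha)$ for every $\alpha$ and every increasing convex congestion function. For $\alpha\ge1/2$, a single market has an equilibrium at each end of this interval. In particular, the strict gain stated by Hao and Duan does not hold at every equilibrium. In their basic model with large capacity and a non-increasing density, we also find the exact worst-case loss of a user. Finally, with linear congestion and no restriction on the shape of the distribution, we show that the supremum of the profit factor is within 2% of $(1-\alpha)^{-2}$.

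**Index Terms.** Network economics, crowdsourced WiFi, congestion pricing, worst-case equilibrium analysis.

## 1 Introduction

A crowdsourced WiFi network such as Fon pools the home access points of its subscribers. Each new subscriber enlarges its coverage and takes some traffic off the cellular network. Hao and Duan [1] modelled the pricing game between such a network and a congested 5G operator. For uniformly distributed congestion sensitivity, they showed that the 5G operator never loses from WiFi entry [1, Lemma 3] and that the users can all lose [1, Prop. 7]. They also state that the operator gains strictly when WiFi is cheap to deploy [1, Props. 4 and 6].

These results give the direction of each effect, and the sizes are examined only numerically. We ask *how large the 5G operator's gain can be, how much of it is guaranteed, and how much a user can lose.* Two difficulties arise.

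- *Offloading is controlled by another firm:* The WiFi operator sells relief from congestion, so it does not want to remove all congestion. A sharp bound must identify the largest network it is willing to run, although its demand has no convenient closed form.
- *Demand can jump:* Lost subscribers mean lost coverage, so a small price increase can shrink the WiFi network abruptly or empty it. Examples must therefore be checked against all price deviations.

The coverage model goes back to Manshaei et al. [2]. Joe-Wong et al. [3] study one provider that prices both a base and a supplementary network, with coverage independent of adoption. Lee et al. [4] estimate from traces that delayed offloading raises a monopolist's revenue by 21% to 152%. Chen and Nalebuff [5] study how surplus is divided between an essential good and its complement. Nguyen et al. [6] show that adding unlicensed spectrum can hurt customers. We know of no earlier bound on the size of the gain in the game of [1].

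Our contributions concern pure equilibria and are as follows.

- *The exact largest gain:* For non-increasing densities we find the largest profit factor $G(\alpha)$ (Proposition 2). The bound allows deployment costs, WiFi congestion, a lower WiFi service value and convex 5G congestion. For $\alpha>2/9$, it exceeds anything that an independent WiFi network with the larger, fixed coverage $\alpha$ can deliver in this class (Corollary 1).
- *The exact largest loss of a user:* We find the smallest fraction of her net payoff that a user can retain, in the basic model of [1] with large capacity and a non-increasing density (Proposition 3).
- *No guaranteed gain:* For $\alpha\ge1/2$, a market attaining $G(\alpha)$ also has an equilibrium in which most users buy WiFi and the 5G operator gains nothing. For $\alpha\ge2/3$, it realizes every factor in between (Proposition 4).
- *General distributions:* With linear congestion, the supremum of the factor is within 2% of $(1-\alpha)^{-2}$ (Proposition 5). By comparison, $G(\alpha)<(1-\alpha)^{-1}$.

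Section 2 states the model. Sections 3 and 4 analyze the users and the WiFi operator, and Section 5 derives the sharp bounds. Section 6 evaluates them, Section 7 treats general distributions, and Section 8 concludes.

## 2 System Model and Problem Formulation

We use the model of [1] with a more general congestion function. Profits are measured per potential user, and user payoffs are net of the reservation payoff.

### 2.1 Benchmark Case Without WiFi

A unit mass of users has congestion sensitivity $\theta\in[0,1]$. Its distribution function $F$ is continuous and strictly increasing, with $F(0)=0$ and $F(1)=1$. Let $q=F^{-1}$. A non-increasing density means that $F$ is *concave*. In that case $q$ is convex and $q(v)/v$ is non-decreasing.

At 5G load $L$, a user bears congestion cost $g(L)\theta$. The function $g:[0,1]\to[0,\infty)$ is continuous, convex and strictly increasing. In [1], $g(L)=KL$ with $K=N/Q$, for $N$ users and capacity $Q$. Let $W>0$ be the 5G service value minus the reservation payoff.

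To serve a fraction $v$ of the users, the operator can charge at most $W-g(v)q(v)$. Its optimal profit is therefore

$$\bar\pi_1=\max_{0\le v\le1}\ v\,\bigl(W-g(v)q(v)\bigr)>0.\tag{1}$$

Let $\bar p_1$ denote an optimal price.

### 2.2 System Model With Crowdsourced WiFi

A fraction $s$ buys 5G only, and a fraction $x$ buys 5G and WiFi. These are $x_1$ and $x_2$ in [1]. For a given $\alpha\in(0,1)$, the total subscription, WiFi coverage and 5G load are

$$y=x+s,\qquad a=\alpha x,\qquad L=y-ax=(1-a)y+as.\tag{2}$$

At prices $p_1$ for 5G and $p_2$ for WiFi, the two options give

$$\begin{aligned}u_1(\theta)&=W-g(L)\theta-p_1,\\ u_2(\theta)&=W-a\Delta-\bigl((1-a)g(L)+a\beta\bigr)\theta-p_1-p_2,\end{aligned}\tag{3}$$

and buying nothing gives $0$. Here $\Delta\ge0$ is the gap between the 5G and WiFi service values, and $\beta\ge0$ is the WiFi congestion cost of [1, Sec. 7]. The *basic model* has $g(L)=KL$ and $\Delta=\beta=0$.

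With deployment cost $c\ge0$, the profits are $\pi_1=yp_1$ and $\pi_2=x(p_2-c)$. The game has two stages.

- Stage I: The operators simultaneously choose $p_1\ge0$ and $p_2\ge c$.
- Stage II: Each user takes a best option given $(x,s)$. As in [1, Prop. 2], the *outcome* is the Stage II equilibrium with the largest $x$.

Without qualification, an *equilibrium* is a pure Nash equilibrium of Stage I. We study the profit factor $R=\pi_1/\bar\pi_1$. We do not claim that every market has an equilibrium, but we prove existence in each of our examples.

## 3 Stage II Analysis of User Subscription

A *state* is a pair $(x,s)$ with $x>0$, $s\ge0$ and $x+s\le1$. For a state, define

$$\begin{aligned}P(x,s)&=a\bigl[(g(L)-\beta)q(s)-\Delta\bigr],\\ D(x,s)&=g(L)\bigl[(1-a)q(y)+aq(s)\bigr]+a\beta\bigl[q(y)-q(s)\bigr].\end{aligned}\tag{4}$$

The first lemma restates the cutoff conditions of [1].

**Lemma 1.** *A state is a Stage II equilibrium if and only if $g(L)\ge\beta$, $P=p_2$, and $D\le W-p_1$, with equality in the last condition when $y<1$.*

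*Proof.* Both payoffs decrease strictly in $\theta$, so the subscribers are the types up to $q(y)$. The difference $u_2-u_1=a[(g(L)-\beta)\theta-\Delta]-p_2$ is affine and non-positive at $\theta=0$. The subscribers can therefore split into masses $s$ and $x>0$ exactly when its slope is non-negative and it vanishes at $q(s)$. In that case $u_2(q(y))=W-p_1-D$. This must be non-negative, and it must be zero if some users stay out. ∎

The benchmark allocation at price $p_1$, with $x=0$, is always a Stage II equilibrium and earns at most $\bar\pi_1$. By continuity a largest $x$ exists. If it is positive, it determines $s$, because $P$ increases strictly in $s$ where $g(L)\ge\beta$.

**Lemma 2.** *(a) Every equilibrium has $R\ge1$. Moreover, at any prices, every state that is a Stage II equilibrium satisfies:*

*(b) $yp_1\le(y/L)\,\bar\pi_1$, if $F$ is concave;*

*(c) $yp_1+xp_2\le\bar\pi_1/(1-a)^2$, if $g(L)=KL$.*

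*Proof.* Part (a) follows the argument of [1, Lemma 3]. Let the operator charge $\bar p_1$, and let $\bar y$ be the benchmark subscription. If $y<\bar y$, then $L<\bar y$, so every type below $q(\bar y)$ has $u_1>0$. This contradicts $y<\bar y$.

For (b), Jensen's inequality and (2) give $D\ge g(L)q(L)$. Hence $Lp_1\le\bar\pi_1$ by (1).

For (c), put $v=(1-a)^2y$. From $u_2(q(y))\ge0$ and $L\ge(1-a)y$ we get $p_1+p_2\le W-Kvq(y)\le W-Kvq(v)$. Multiply by $y$ and apply (1). ∎

For concave $F$, the profit factor is thus at most the number of subscribers per unit of load. That number depends on the WiFi price.

## 4 Equilibrium Analysis of the WiFi Operator's Pricing

Suppose WiFi adoption falls from $x$ to $t=\tau x$ while the load stays at $L$. The 5G-only fraction becomes $s_\tau=L-t+\alpha t^2$, and direct expansion gives

$$t^2s_\tau-x^2s=x^3(1-\tau^2)\left[\tau^2\Bigl(\frac1{1+\tau}-a\Bigr)-\frac sx\right].\tag{5}$$

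In the basic model with uniform $F$, the left side is proportional to the change in WiFi revenue. This motivates the definition

$$Z(a)=\max_{0\le\tau\le1}\ \tau^2\Bigl(\frac1{1+\tau}-a\Bigr),\qquad 0\le a\le 1.$$

**Lemma 3.** *The function $a(1+Z(a))$ increases strictly from $0$ to $1$. Define $\hat a$ by $\hat a(1+Z(\hat a))=\alpha$, and put*

$$\hat x=\frac{\hat a}{\alpha}=\frac1{1+Z(\hat a)},\qquad \hat L=1-\alpha\hat x^2,\qquad G(\alpha)=\frac1{\hat L}.$$

*Then $\hat x\in(2/3,1)$ increases with $\alpha$, and*

$$G(\alpha)=\begin{cases}\dfrac12+\dfrac3{2\sqrt{9-16\alpha}},&\alpha\le27/64,\\[3mm] \dfrac{\rho^3+2\rho^2+4\rho+2}{\rho^3+2\rho^2+3\rho},&\alpha>27/64,\end{cases}\tag{6}$$

*where $\rho\in(0,1)$ is the unique solution of*

$$\alpha=\frac{(2+\rho)(\rho^3+2\rho^2+4\rho+2)}{4(1+\rho)^4}.\tag{7}$$

*Proof.* The maximand has derivative $2\tau\bigl[\frac{2+\tau}{2(1+\tau)^2}-a\bigr]$, and the fraction decreases from $1$ to $3/8$. For $a\le3/8$ the maximizer is $\tau=1$, and $Z=1/2-a$. For larger $a$, the maximizer $\rho$ satisfies

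$$a=\frac{2+\rho}{2(1+\rho)^2},\qquad Z=\frac{\rho^3}{2(1+\rho)^2}.$$

In both ranges $Z'=-\tau^2$ at the maximizer. So $Z$ decreases from $1/2$ to $0$, and $a(1+Z)$ has derivative $1+Z-a\tau^2>0$. Substitution gives (6) and (7), with $\hat a=3/8$ corresponding to $\alpha=27/64$. ∎

The main step is to show that no concave distribution supports more adoption than the uniform one. The proof uses the standard comparison of mean-preserving spreads [7].

**Proposition 1.** *Let $F$ be concave, and let $p_2$ be a best response to $p_1$. If the outcome has $x>0$, then $s\ge xZ(\alpha x)$. Consequently $x\le\hat x$ and $x/y\le\hat x$.*

*Proof.* Suppose $s<xZ(a)$. By (5), some $t=\tau x$ with $0<\tau<1$ satisfies $t^2s_\tau>x^2s$. Put $y_\tau=t+s_\tau=L+\alpha t^2$. Then

$$s<s_\tau<y_\tau<y,\qquad (1-\alpha t)y_\tau+\alpha t\,s_\tau=L=(1-a)y+as.$$

The convex function $q$ lies below its chord over $[s,y]$, so

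$$(1-\alpha t)q(y_\tau)+\alpha t\,q(s_\tau)\le(1-a)q(y)+aq(s).$$

The $\beta$-term of $D$ also falls, strictly if $\beta>0$. Hence $D(t,s_\tau)\le D(x,s)\le W-p_1$.

Let $s'\ge s_\tau$ be the first value at which $D(t,s')=W-p_1$ or $t+s'=1$, and let $L'\ge L$ be the load there. We claim that

$$t^2(g(L')-\beta)\,q(s')>x^2(g(L)-\beta)\,q(s).\tag{8}$$

If $g(L)>\beta$, this follows from

$$t^2q(s')\ge t^2s_\tau\frac{q(s_\tau)}{s_\tau}>x^2s\,\frac{q(s_\tau)}{s_\tau}\ge x^2q(s).$$

If $g(L)=\beta$, then $\beta>0$, so $s'>s_\tau$ and $L'>L$. The left side of (8) is then positive and the right side is zero.

Put $p_2'=P(t,s')$. By (8) and $t<x$, we have $tp_2'>xp_2$, and so $t(p_2'-c)>x(p_2-c)\ge0$. By Lemma 1, $(t,s')$ is a Stage II equilibrium at $(p_1,p_2')$. The outcome at these prices therefore has adoption at least $t$. Thus $p_2'$ is a profitable deviation, a contradiction.

Finally, $x(1+Z(a))\le y\le1$ gives $a\le\hat a$. Hence $x\le\hat x$ and $x/y\le1/(1+Z(a))\le\hat x$. ∎

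The two cases in (6) reflect different deviations. Up to $\alpha=27/64$, adoption is limited by the WiFi operator's incentive to raise its price slightly. Above that value, it is limited by the option of jumping to a smaller network of size $\rho\hat x$.

## 5 Equilibrium Analysis of 5G Profit and User Payoffs

The examples in this section all come from one family of prices.

**Lemma 4.** *Let $F$ be uniform and $\Delta=\beta=c=0$. For $\xi\in[2/3,\hat x]$, put*

$$M=1-\alpha\xi^2,\qquad p_1=W-Mg(M),\qquad p_2=\alpha\xi(1-\xi)g(M),\tag{9}$$

*and assume $p_1\ge0$. The outcome is $(\xi,1-\xi)$, and $p_2$ is a best response to $p_1$. If the 5G operator raises its price and the new outcome has $x>0$, then*

$$\frac yL\le\frac1M\qquad\text{and}\qquad \alpha x^2-(1-\alpha\xi)x+1-\xi<0.\tag{10}$$

*Proof.* See Appendix A. ∎

Everyone subscribes at the prices (9), so the 5G operator cannot gain by lowering its price. Only increases remain to be checked.

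**Proposition 2.** *If $F$ is concave, every equilibrium satisfies*

$$1\le R\le G(\alpha).$$

*For every $\alpha$ and $g$, the upper bound is attained with uniform $F$, $\Delta=\beta=c=0$ and $W=\hat W$, where $\hat W$ is the right derivative of $v^2g(v)$ at $\hat L$. In the basic model, $\hat W=3K\hat L^2$.*

*Proof.* The lower bound is Lemma 2(a). If $x=0$, then $R\le1$. Otherwise Proposition 1 gives $L/y=1-\alpha x(x/y)\ge\hat L$, and Lemma 2(b) gives the upper bound.

For attainment, note that $v^2g(v)$ is convex, so $v=\hat L$ solves (1) when $W=\hat W$. Take $\xi=\hat x$ in (9). Then $\pi_1=p_1=\bar\pi_1/\hat L$. By (10) and Lemma 2(b), no higher price earns more than $\bar\pi_1/\hat L$. These prices are therefore an equilibrium. ∎

In this example, the 5G price and load are the same as before entry. The whole gain comes from serving more subscribers. The upper bound uses only the WiFi operator's best response, so the 5G operator could not exceed it by announcing its price first.

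The same argument isolates the role of crowdsourcing.

**Corollary 1.** *Let $F$ be concave, and replace $a=\alpha x$ by the fixed coverage $a=\alpha$. Then every equilibrium has*

$$R\le G_0(\alpha):=\frac{2-\alpha}{2(1-\alpha)}.$$

*Moreover, $G(\alpha)>G_0(\alpha)$ exactly when $\alpha>2/9$, and $G/G_0\to2$ as $\alpha\to1$.*

*Proof.* See Appendix B. ∎

A crowdsourced network can thus help the 5G operator more while covering less. Its operator degrades its own service whenever it turns customers away, so it is willing to serve more of them.

### 5.1 Large Capacity Regime

The next result quantifies [1, Prop. 7] and extends it beyond the uniform distribution. Its capacity condition is the one in [1, Prop. 1].

**Proposition 3.** *In the basic model, let $F$ have a continuous non-increasing density $f$ with $f(1)>0$, and let $Q\ge(2+1/f(1))N/W$. At every equilibrium, each user $\theta<1$ retains at least the fraction*

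$$H(\alpha)=(1-\alpha\hat x)(1-\alpha\hat x^2)$$

*of her benchmark net payoff, and at most the fraction $1-\alpha x^2$. For uniform $F$ and $c=0$, some equilibrium leaves exactly the fraction $H(\alpha)$ to a mass $\hat x>2/3$ of the users.*

*Proof.* See Appendix C. ∎

### 5.2 Medium and Small Capacity Regimes

We now return to the market that attains $G(\alpha)$ in the basic model. Its capacity is $Q=3N\hat L^2/W<3N/W$.

**Proposition 4.** *Consider the basic model with uniform $F$, $c=0$ and $W=3K\hat L^2$.*

*(a) If $\alpha\ge1/2$, then besides the equilibrium with $R=G(\alpha)$, there is an equilibrium with $x>2/3$, $\pi_2>0$ and $R=1$.*

*(b) If $\alpha\ge2/3$, the set of equilibrium values of $R$ is exactly $[1,G(\alpha)]$.*

*Proof.* See Appendix D. ∎

At the equilibrium with $R=1$, any increase in the 5G price empties the WiFi network. As in Nash's demand game [8], this sustains a division in which one party receives only its fallback payoff.

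For $\alpha=1/2$, this market meets the hypotheses of [1, Prop. 4]. The cost threshold there is real and positive because $3\alpha\hat L<1$. That proposition therefore fails as a statement about every equilibrium. Its proof needs WiFi to keep some subscribers when the 5G operator returns to $\bar p_1$. Under simultaneous pricing, $p_2$ stays fixed during that deviation, and here WiFi keeps none.

## 6 Numerical Results

Table 1 evaluates the formulas, including those of Section 7. The values $\alpha=0.5$ and $\alpha=0.8$ are used in the simulations of [1].

**Table 1.** Values of the bounds, rounded.

| $\alpha$ | 0.2 | 27/64 | 0.5 | 0.8 |
|---|---|---|---|---|
| Largest adoption $\hat x$, concave $F$ | 0.740 | 0.889 | 0.947 | 0.998 |
| Largest factor $G$, concave $F$ | 1.123 | 1.500 | 1.812 | 4.936 |
| Fixed-coverage bound $G_0$ | 1.125 | 1.365 | 1.500 | 3.000 |
| Smallest retained fraction $H$ | 0.759 | 0.417 | 0.291 | 0.041 |
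| Supremum of $R$, general $F$, linear $g$ | 1.534–1.563 | 2.960–2.992 | 3.972–4 | 24.99–25 |

At $\alpha=0.5$, one market has equilibria with profit gains of 0% and 81%. With large capacity, about 95% of the users can each lose 71% of their net payoff.

## 7 Extension to General Sensitivity Distributions

Without concavity, a few insensitive users can hold the WiFi price down while the sensitive majority pays the 5G operator for the reduced congestion. This allows a larger gain.

**Proposition 5.** *Let $g(L)=KL$, and let $F$ be any distribution allowed in Section 2.1. For every $\alpha\in(0,1)$, the supremum of $R$ over all such markets and their equilibria satisfies*

$$\frac{1-\gamma}{(1-\alpha)^2}\le\sup R\le\frac1{(1-\alpha)^2},\qquad \gamma=\tfrac29\,\alpha(1-\alpha)^4<0.0183.$$

*The lower bound already holds in the basic model with $c=0$.*

*Proof.* The upper bound follows from Lemma 2(c). See Appendix E for the construction. ∎

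The two bounds differ by at most $8/243<0.033$. By Lemma 2(c), the upper bound also applies to a single firm that owns both networks. Thus the 5G operator alone, facing a selfish WiFi operator, can obtain more than 98% of the largest factor available to such a firm in any market.

## 8 Conclusion

For non-increasing densities, $[1,G(\alpha)]$ is the smallest interval containing the 5G profit factors of all pure equilibria. The guarantee of [1] that the operator does not lose cannot be strengthened in general, even in a market where the largest gain is possible. With linear congestion and general distributions, the growth of the largest factor changes from $(1-\alpha)^{-1}$ to $(1-\alpha)^{-2}$.

We have not determined the exact supremum in Proposition 5. We also leave open whether mixed equilibria can exceed $G(\alpha)$ for concave $F$. Lemma 2(b) limits them to $(1-\alpha)^{-1}$.

## References

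[1] S. Hao and L. Duan, "To help or disturb: Introduction of crowdsourced WiFi to 5G networks," arXiv:2206.08261, 2022.

[2] M. H. Manshaei, J. Freudiger, M. Félegyházi, P. Marbach and J.-P. Hubaux, "On wireless social community networks," *Proc. IEEE INFOCOM*, 2008.

[3] C. Joe-Wong, S. Sen and S. Ha, "Offering supplementary network technologies: Adoption behavior and offloading benefits," arXiv:1209.5004.

[4] J. Lee, Y. Yi, S. Chong and Y. Jin, "Economics of WiFi offloading: Trading delay for cellular capacity," arXiv:1207.6607.

[5] M. K. Chen and B. Nalebuff, "One-way essential complements," Cowles Foundation Discussion Paper, 2006.

[6] T. Nguyen, H. Zhou, R. A. Berry, M. L. Honig and R. Vohra, "The cost of free spectrum," arXiv:1507.07888.

[7] M. Rothschild and J. E. Stiglitz, "Increasing risk: I. A definition," *Journal of Economic Theory*, 1970.

[8] J. Nash, "Two-person cooperative games," *Econometrica*, 1953.

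[9] D. Bergemann, B. Brooks and S. Morris, "The limits of price discrimination," *American Economic Review*, 2015.

## Appendix A: Proof of Lemma 4

Here $D=Lg(L)$ and $P=\alpha xs\,g(L)$. By Lemma 1, $(\xi,1-\xi)$ is a Stage II equilibrium at the prices (9). At any 5G price of at least $p_1$, every equilibrium state has $L\le M$, and hence

$$s\le M-x+\alpha x^2.\tag{11}$$

First keep the WiFi price at $p_2$. Then $P=p_2$ gives $xs\ge\xi(1-\xi)$. Since $s\le1-x$ and $\xi>1/2$, this forces $x\le\xi$, and then $s\ge1-\xi$. In particular, $(\xi,1-\xi)$ is the outcome at $p_1$.

The function $x^2/(x+s)$ increases in $x$ and decreases in $s$. Therefore $L/y=1-\alpha x^2/(x+s)\ge M$.

If the 5G price exceeds $p_1$, then $L<M$ and $xs>\xi(1-\xi)$. By (11),

$$0>\xi(1-\xi)-x(M-x+\alpha x^2)=(\xi-x)\bigl[\alpha x^2-(1-\alpha\xi)x+1-\xi\bigr].$$

This proves (10).

Now keep the 5G price at $p_1$ and vary the WiFi price. The WiFi profit in any resulting state is $\alpha g(L)x^2s$ with $L\le M$. It suffices to show that $x^2s\le\xi^2(1-\xi)$.

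- If $x\ge\xi$, this follows from $s\le1-x$, since $x^2(1-x)$ decreases on $[2/3,1]$.
- If $x<\xi$, note that $\xi\le\hat x$ gives $(1-\xi)/\xi\ge Z(\alpha\xi)$ by Lemma 3. Apply (5) to the state $(\xi,1-\xi)$ with $t=x$, and then use (11). ∎

## Appendix B: Proof of Corollary 1

Lemma 1 and Lemma 2(b) hold with $a=\alpha$, with the same proofs. Suppose an equilibrium has $x>0$ and $s<(1-\alpha)x$. Choose $t\in(s/(1-\alpha),x)$ and put $s_t=s+(1-\alpha)(x-t)$. The state $(t,s_t)$ has the same load and satisfies

$$s<s_t<t+s_t<y,\qquad ts_t-xs=(x-t)\bigl((1-\alpha)t-s\bigr)>0.$$

WiFi revenue is now $\alpha x[(g(L)-\beta)q(s)-\Delta]$. The proof of Proposition 1, with $t,x$ in place of $t^2,x^2$ in (8), gives a profitable deviation. Hence $s\ge(1-\alpha)x$. It follows that $x/y\le1/(2-\alpha)$ and $R\le y/L\le G_0$.

Write $Z=Z(\hat a)$. The inequality $G>G_0$ is equivalent to $\hat x^2>1/(2-\alpha)$, and thus to

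$$(1+Z)(1+Z+\hat a)<2.$$

For $\hat a\le3/8$, this says $\hat a>1/6$, that is, $\alpha>2/9$. For $\hat a>3/8$, use that $Z(\cdot)$ is convex with $Z(3/8)=1/8$ and $Z(1)=0$. This gives $\hat a\le1-5Z$, so the product is at most $(1+Z)(2-4Z)<2$.

As $\alpha\to1$, we have $\rho\to0$ and $\hat L\sim3\rho/2$. Also $\hat L-(1-\alpha)=\alpha(1-\hat x^2)=O(\rho^3)$. Hence $(1-\alpha)G\to1$ and $G/G_0\to2$. ∎

## Appendix C: Proof of Proposition 3

We have $q'\le1/f(1)$ and $W\ge K(2+1/f(1))$. So the maximand in (1) increases strictly, and the benchmark net payoff is $K(1-\theta)$. An equilibrium with $x=0$ reproduces the benchmark, by Lemma 2(a).

Consider an equilibrium with $x>0$. For $v\in[y,1]$, define

$$\Phi(v)=v\bigl[W-p_2-K(1-a)(v-\alpha x^2)q(v)\bigr].$$

Then $\pi_1=\Phi(y)-y\,u_2(q(y))\le\Phi(y)$. Since $p_2=aKLq(s)\le aK$,

$$\Phi'(v)\ge W-aK-K(1-a)\bigl(2+1/f(1)\bigr)>0.$$

We claim that everyone subscribes if the 5G operator charges $\Phi(1)$. At that price, any state with adoption at least $x$ has coverage at least $a$ and load at most $1-\alpha x^2$. It therefore has $u_2(1)\ge0$.

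Since $P(x,1-x)\ge p_2\ge0=P(1,0)$, some $x'\ge x$ satisfies $P(x',1-x')=p_2$. By Lemma 1, this state is a Stage II equilibrium. The outcome thus has adoption at least $x$, so it has $u_2(1)\ge0$. This proves the claim.

It follows that $\pi_1\ge\Phi(1)$, which forces $y=1$ and $u_2(1)=0\ge u_1(1)$ at the original prices. Hence

$$u_2(\theta)=(1-a)L\cdot K(1-\theta),\qquad u_1(\theta)\le L\cdot K(1-\theta),$$

with $L=1-\alpha x^2$. Both bounds follow, using $x\le\hat x$ from Proposition 1.

For uniform $F$, the capacity condition gives $W\ge3K>\hat W$. Start from the equilibrium of Proposition 2, and raise both the service value and $p_1$ by $W-\hat W$. User choices and WiFi incentives are unchanged. The 5G profit rises by $W-\hat W$, and the profit of each corresponding upward deviation rises by at most that amount. The prices remain an equilibrium, and the WiFi subscribers retain exactly the fraction $H(\alpha)$. ∎

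## Appendix D: Proof of Proposition 4

Scale money so that $K=1$, and write $\ell=\hat L>1-\alpha$. Then $W=3\ell^2$ and $\bar\pi_1=2\ell^3$. The prices (9) give the factor

$$R(\xi)=\frac{3\ell^2-M^2}{2\ell^3}.$$

This increases continuously in $\xi$ and equals $G(\alpha)$ at $\hat x$. It equals $1$ at the point $\xi_0<\hat x$ where $M=M_0:=\ell\sqrt{3-2\ell}$.

*Step 1: $\xi_0>2/3$.* The value $\rho=0.7$ in (7) gives $\alpha<1/2$. By monotonicity, every $\alpha\ge1/2$ has

$$\hat x^2>(5.78/6.123)^2>8/9,\qquad \ell<3.423/6.123<0.56.$$

Therefore $(1+\ell)^2-4M_0^2=(1-\ell)(1+3\ell-8\ell^2)>0$. This gives $1-M_0>(1-\ell)/2$, so $\xi_0^2>\hat x^2/2>4/9$. Lemma 4 thus applies throughout $[\xi_0,\hat x]$.

*Step 2: part (a).* The quadratic in (10) has discriminant $(1+\alpha\xi)^2-4\alpha$. This is non-positive when $\xi\le\xi_c:=(2\sqrt\alpha-1)/\alpha$. For such $\xi$, any 5G price increase empties the WiFi network and earns at most $\bar\pi_1$. So every $\xi\in[\xi_0,\hat x]$ with $\xi\le\xi_c$ gives an equilibrium.

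Using $3\sqrt\alpha-1\le9\alpha/4$, we obtain

$$M_c:=1-\alpha\xi_c^2=\frac{(1-\alpha)(3\sqrt\alpha-1)}{\alpha(1+\sqrt\alpha)}\le\frac{9(1-\alpha)}{4(1+\sqrt\alpha)}.\tag{12}$$

For $\alpha\ge1/2$, this gives $M_c<1.32\,\ell$, whereas $M_0>\ell\sqrt{1.88}>1.37\,\ell$. Hence $\xi_0<\xi_c$, which proves (a).

*Step 3: part (b).* Let $\alpha\ge2/3$ and $\xi_c<\xi\le\hat x$. By (12), $\ell\le M<\frac54(1-\alpha)$. Thus $M<\frac54\ell$ and $\ell<5/12$, so

$$R(\xi)>\frac{3-25/16}{5/6}>1.7.$$

If WiFi keeps subscribers after a 5G price increase, (10) gives $\alpha x<1-\alpha\xi$. By Lemma 2(b), the deviation earns a factor of at most

$$\frac yL\le\frac1{1-\alpha x}<\frac1{\alpha\xi}<\frac1{2\sqrt\alpha-1}<1.6.$$

If WiFi empties, the factor is at most $1$. Hence every $\xi\in[\xi_0,\hat x]$ gives an equilibrium. Proposition 2 excludes all other values of $R$. ∎

## Appendix E: Proof of Proposition 5

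We make the benchmark operator nearly indifferent over a range of prices. This adapts the equal-revenue distributions of monopoly theory, used for example in [9].

Take the basic model with $K=1$ and $c=0$. Put

$$\varepsilon=1-\alpha,\qquad m=\frac{\varepsilon^2}{1-\gamma},\qquad r=\frac{\gamma m}{\alpha\varepsilon}=\frac{2\varepsilon^5}{9(1-\gamma)}\in(0,1).$$

Then $m=\varepsilon(\varepsilon+\alpha r)<\varepsilon$. Write $z_+=\max\{z,0\}$. For small $\eta>0$, define

$$h(v)=1-(m/v-1)_+^2,\qquad q_0(v)=\max\{r,h(v)\},\qquad q(v)=v^\eta q_0(v),$$

with $q_0(0)=r$. The function $q$ increases continuously and strictly from $0$ to $1$, so it defines an admissible $F$. Note that $q_0=r$ on $[0,m/2]$ and $q_0=1$ on $[m,1]$.

The state

$$(x_\eta,s_\eta)=\Bigl(\frac2{2+\eta},\frac\eta{2+\eta}\Bigr)$$

maximizes $x^2s^\eta$ over all states. Let $a_\eta,L_\eta,P_\eta,D_\eta$ be its values in (2) and (4), and note that $L_\eta>\varepsilon$. Choose

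$$W=(2+\eta)D_\eta,\qquad p_1=(1+\eta)D_\eta,\qquad p_2=P_\eta.$$

As $\eta\to0$, we have $P_\eta\to\alpha\varepsilon r=\gamma m$ and $D_\eta\to m$. The maximand in (1) converges uniformly to $2mv-v^2q_0(v)$, whose maximum is $m^2$. Hence

$$p_1/\bar\pi_1\to1/m=(1-\gamma)/\varepsilon^2.$$

It remains to show that, for small $\eta$, these prices form an equilibrium with outcome $(x_\eta,s_\eta)$. At a 5G price of at least $p_1$, only states with $D\le D_\eta$ can occur. Call such a state *low* if $q_0(s)=r$, and *high* otherwise.

*Step 1: for small $\eta$, every high state has $x<3/4$ and $xP<x_\eta P_\eta$.*

High states have $s>m/2$, and $q\to q_0$ uniformly on $[m/2,1]$. Any limit of high states as $\eta\to0$ therefore satisfies

$$s\ge m/2,\qquad h(s)\ge r,\qquad L\bigl[(1-a)q_0(y)+ah(s)\bigr]\le m.$$

By compactness, it suffices to deduce from these conditions that $x<3/4$ and $\alpha x^2Lh(s)<\gamma m$.

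Put $w=(m/s-1)_+\in[0,1]$, so that $h(s)=1-w^2$ and $s\ge m/(1+w)$. Either $L\le y<m$ or $q_0(y)=1$. In both cases,

$$L\le\frac m{1-aw^2},\qquad x(1-a)=L-s\le m\Bigl[\frac1{1-aw^2}-\frac1{1+w}\Bigr].\tag{13}$$

Since $aw^2\le\alpha(1-r)$, we have $L\le\varepsilon$, and so $a(1-a)<\alpha(1-\alpha)$. Together with $a\le\alpha$, this gives $a<1/2$. Using $w\le1$ in (13) now gives

$$\frac{2a(1-a)^2}{1+a}\le\alpha m\le\frac{4}{27(1-\gamma)}<0.151.$$

The function $2a(1-a)^2-0.151(1+a)$ is concave on $[1/9,1/2]$ and positive at both ends. Hence $a<1/9$.

The bracket in (13) is then at most $\frac{w^2}8+\frac w{1+w}\le\frac54\cdot\frac w{1+w}$. It follows that

$$L\le\frac98m,\qquad x\le\frac{45}{32}\cdot\frac{mw}{1+w}<\frac34.$$

On $[0,1]$, the function $w^2(1-w)/(1+w)$ is largest at $w=(\sqrt5-1)/2$, where it is less than $1/11$. Therefore

$$\alpha x^2Lh(s)\le\Bigl(\frac{45}{32}\Bigr)^2\frac98\cdot\frac{\alpha m^3}{11}<0.21\,\alpha m^3<\frac29(1-\gamma)^2\alpha m^3=\gamma m.$$

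*Step 2: the WiFi operator cannot gain.*

A low state has revenue $xP=\alpha rLx^2s^\eta$. If $L\le L_\eta$ or $s=0$, this is at most $x_\eta P_\eta$.

Otherwise $L>L_\eta$. Then $x<x_\eta$, because $L\le1-\alpha x^2$, and also $y\ge L>m$. Thus $D=P+(1-a)Ly^\eta$, and

$$\frac D{xP}=\frac1x+\frac{1-a}{\alpha r\,x^2(s/y)^\eta}\ge\frac1{x_\eta}+\frac{1-a_\eta}{\alpha r\,x_\eta^2s_\eta^\eta}=\frac{D_\eta}{x_\eta P_\eta}.$$

Here we used $x^2(s/y)^\eta\le(x/y)^2(s/y)^\eta\le x_\eta^2s_\eta^\eta$. Since $D\le D_\eta$, we again have $xP\le x_\eta P_\eta$.

With Step 1, this revenue bound holds for all states with $D\le D_\eta$. In particular, those with $P=p_2$ have $x\le x_\eta$. So the outcome is $(x_\eta,s_\eta)$, and $p_2$ is a best response.

*Step 3: the 5G operator cannot gain.*

Everyone subscribes, so only price increases matter. Suppose first that the new outcome has $x=0$ or is high. By Step 1 and Lemma 2(c), the profit is at most $\bar\pi_1/(1-3\alpha/4)^2$. Since $\gamma\le\alpha/4$,

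$$(1-3\alpha/4)^2(1-\gamma)\ge(1-3\alpha/4)^2(1-\alpha/4)^2>\varepsilon^2.$$

Thus $(1-3\alpha/4)^2>m$, and the profit is less than $p_1$ for small $\eta$.

Suppose instead that the new outcome is low. Then $P=P_\eta$ and $x\le x_\eta$. For small $\eta$ we also have $y\ge m$, since otherwise $P<\alpha rm$, whereas $P_\eta\to\alpha r\varepsilon>\alpha rm$.

We claim that $L\ge yL_\eta$. If $s\ge s_\eta$, then $L/y=1-\alpha x^2/(x+s)\ge L_\eta$. If $s<s_\eta$, then $P=P_\eta$ forces $L\ge L_\eta$. The claim follows, and it gives

$$D=P_\eta+(1-a)Ly^\eta\ge P_\eta+(1-a_\eta)L_\eta\,y^{1+\eta}\ge y^{1+\eta}D_\eta.$$

The deviation therefore earns at most

$$y(W-D)\le D_\eta\bigl[(2+\eta)y-y^{2+\eta}\bigr]\le(1+\eta)D_\eta=p_1.$$

Hence $(p_1,p_2)$ is an equilibrium for all small $\eta$, and its profit factor tends to $(1-\gamma)/(1-\alpha)^2$. ∎
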